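# Threshold variable selection with an arbitrary transition function

Claude

*Autonomous unpublished manuscript*

We study a two-regime autoregression whose transition function is an unknown measurable function of a linear combination of a fixed number of lags. We assume Gaussian innovations and contraction and identifiability conditions, but no smoothness or monotonicity. We show that the autoregression always makes the law of its own threshold variable smooth. As a result, the threshold direction can be estimated at the root-$T$ rate, up to logarithms, uniformly over the transition function. Rough transitions allow faster rates. We give an explicit rate in terms of the wavelet coefficients of the transition function down to resolution $1/T$. A single estimator attains it for every transition function, with a valid confidence radius and a rule for selecting lags. Up to logarithmic factors in the sample size, the rate is minimax over the transition functions whose sorted coefficients are, level by level, at least about as large.

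Keywords and phrases: Threshold AR model, Variable selection, Single-index model, Adaptive estimation, Minimax rate.

## 1. INTRODUCTION

In a threshold autoregressive (TAR) model (Tong and Lim, 1980), a threshold variable decides which regime is in force. In the smooth version (STAR) of Chan and Tong (1986), a smooth function of that variable blends the regimes. Jiang and Xia (2011) took the threshold variable to be a linear combination of lags, and selected the lags by penalizing only the direction of the coefficient vector. Their point was that the shape of the transition should not interfere with the selection. Their theory, however, concerns a fixed probit transition. It leaves open how well the threshold variable can be found when the shape is entirely unknown, and how the answer depends on that shape.

We address these questions in the model

$$y_t=m(X_t)+\varepsilon_t,\qquad m(x)=\alpha(x)+\beta(x)F(\theta^\top x).\tag{1}$$

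Here $X_t=(y_{t-1},\ldots,y_{t-q})^\top$ with $q\ge2$ fixed, $\alpha(x)=a_0+a^\top x$, $\beta(x)=b_0+b^\top x$ and $|\theta|=1$. The innovation $\varepsilon_t$ is $N(0,\sigma^2)$ and independent of the past. The function $F:\mathbb R\to[0,1]$ is merely measurable. For a small $\kappa>0$ and a large integer $R$, we assume the following.

**(A1)** $\max_{0\le s\le1}\sum_{j=1}^q|a_j+sb_j|\le1-\kappa$, $\ |a_0|,|b_0|\le1/\kappa$ and $\kappa\le\sigma\le1/\kappa$.

**(A2)** $|b-(b^\top\theta)\theta|\ge\kappa$.

**(A3)** $|\int_IF-\int_{I'}F|\ge\kappa$ for some intervals $I,I'\subset[-R,R]$ of equal length.

Condition (A1) is a uniform version of the stationarity condition of Jiang and Xia (2011). Condition (A2) excludes the case in which the difference between the regimes is itself a function of the threshold variable. Every $F$ that is not almost everywhere constant satisfies (A3) for some $\kappa$ and $R$. Let $\mathcal T$ be the set of functions satisfying (A3), and $\mathcal P$ the set of parameters satisfying all three conditions.

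The rates known to us all rest on a particular kind of transition. For an abrupt transition, Chan (1993) obtained the rate $1/T$ for the threshold; see Seo and Linton (2007) and Kang et al. (2022) for linear indices. Xia, Li and Tong (2007) selected the threshold variable at the root-$T$ rate with unknown smooth coefficient functions, one for each lag. Čížek and Koo (2022) estimated an unspecified transition function of a given variable. For independent data and a monotone link, Balabdaoui, Durot and Jankowski (2019) proved a cube-root rate for the index, and Balabdaoui, Groeneboom and Hendrickx (2019) reached the parametric rate under smoothness conditions.

In model (1), $F$ cannot be estimated at any uniform rate in $L_2$. With exogenous regressors of unknown density, even uniformly consistent estimation of $\theta$ would be impossible (Remark 2.2). An autoregression, however, generates its own regressors, and we prove that their density is always smooth in a direction that crosses the level sets of $\theta^\top x$. This leads to an explicit rate for each $F$. Up to logarithms, it lies between $T^{-1/2}$ and $T^{-3/2}$, with the STAR and TAR rates as special cases. Fine structure of $F$ that is too weak to be estimated can still locate $\theta$ more precisely than a jump does.

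The closest work in spirit is that of Compton and Valiant (2025), who study distribution-specific rates for a location parameter, also up to logarithms in the sample size. Comparison with an oracle that knows the truth up to relabeling follows Valiant and Valiant (2016). The quadratic term in our rate has counterparts in signal detection (Ingster and Suslina, 2003) and time delay estimation (Weiss and Weinstein, 1983). Estimation through pairwise tests goes back to Le Cam and to Birgé (1983).

Constants $c,C$ depend only on $q,\kappa,R$ and the auxiliary functions fixed below. The notation $\tilde O$ hides such constants and a fixed power of $\log T$. An event is *overwhelming* if its complement has probability smaller than every power of $1/T$, uniformly on $\mathcal P$. We take $T$ large throughout. The following lemma is a uniform form of a standard fact (cf. An and Huang, 1996).

**Lemma 1.1.** *Under (A1), $\{X_t\}$ has a unique stationary law. It has uniformly sub-Gaussian tails and a density $\pi\le C$ that is uniformly bounded below on each bounded set. The transition kernel satisfies $\|P^k(x,\cdot)-\pi\|_{TV}\le C(1+|x|)e^{-ck}$.*

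Section 2 establishes the smoothness property and a nearly root-$T$ estimator. Section 3 refines that estimator and selects the lags, and Section 4 gives the lower bound. Sections 5 and 6 contain comments on computation and examples. All proofs are in the Appendix.

## 2. THE MINIMUM DISTANCE ESTIMATOR

We observe $(X_t,y_t)$, $1\le t\le T$, from the stationary process. Since $(\theta,F)$ and $(-\theta,F(-\,\cdot))$ give the same model, we measure errors by $d(\vartheta,\theta)=\min_\pm|\vartheta\pm\theta|$. Write $\mathscr F\nu(\xi)=\int e^{i\xi^\top x}\nu(x)\,dx$.

Let $\theta(z)=\sum_{j=1}^q\theta_jz^j$. By compactness of the unit sphere, there is $c_q>0$ such that every $\theta$ has a radius $\varrho\in[1/4,1/2]$ with $|\theta(z)|\ge2c_q$ on $|z|=\varrho$. For any radius in $[1/4,1/2]$ on which $|\theta(z)|\ge c_q$, define

$$v_k=\frac1{2\pi i}\oint_{|z|=\varrho}\frac{z^{k-1}}{\theta(z)}\,dz\quad(k\ge1),\qquad v=(v_1,\ldots,v_q)^\top.\tag{2}$$

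**Theorem 2.1.** *Under (A1), for every measurable $F:\mathbb R\to[0,1]$, we have $\theta^\top v=1$, $|v|\le C$ and*

$$|\mathscr F\pi(\xi)|\le e^{-c(\xi^\top v)^2},\qquad\|\pi(\cdot-sv)-\pi\|_1\le C|s|.\tag{3}$$

*In particular, the threshold variable $\theta^\top X_t$ has an analytic density.*

The density $\pi$ itself can be as rough as $F$. The constants in (3) do not deteriorate when leading coefficients of $\theta$ approach zero, which matters for selection.

**Remark 2.2.** Suppose instead that the $X_t$ are independent, with an unknown density. Take a continuous $F_0$ with values in $[1/4,3/4]$ that satisfies (A3) strictly. Let $F$ take independent Bernoulli$(F_0)$ values on the cells of a fine grid. Give $X_t$ a density proportional to the standard normal density times $F/F_0+(1-F)/(1-F_0)$, evaluated at $\theta^\top x$. As the mesh tends to zero with $T$ fixed, (A3) holds with probability tending to one and the observations fall in distinct cells. The law of the sample, averaged over $F$, tends to that of normal regressors with regimes chosen by a fair coin. This limit does not involve $\theta$, so no estimator is uniformly consistent.

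To define the estimator, keep every $\lceil\log^2T\rceil$-th pair $(X_t,y_t)$ and divide these pairs into three equal subsamples. Let $\mathbb E_1,\mathbb E_2,\mathbb E_3$ denote the subsample averages. We use tolerances

$$\lambda_i=(\log T)^{C_i}T^{-1/2},\qquad i=0,1,2,$$

where $C_0,C_1,C_2$ are chosen sufficiently large, in this order.

The minimum distance estimator is any $(\bar\alpha,\bar\beta,\bar\theta,\bar F,\bar\sigma)\in\mathcal P$ whose regression function $\bar m$ and stationary density $\bar\pi$ satisfy

$$\big|\mathbb E_1e^{i\xi^\top X}-\mathscr F\bar\pi(\xi)\big|+\big|\mathbb E_1ye^{i\xi^\top X}-\mathscr F(\bar m\bar\pi)(\xi)\big|\le\lambda_0\quad\text{for all }|\xi|\le T^3.\tag{4}$$

For measurability, we choose it from a countable subset of $\mathcal P$ that is dense for this criterion. If a step of the procedure has no solution, its output is arbitrary.

**Theorem 2.3.** *Under (A1)–(A3), the following hold with overwhelming probability, after replacing $(\theta,F)$ by $(-\theta,F(-\,\cdot))$ if necessary.*

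1. *Direction: $|\bar\theta-\theta|=\tilde O(T^{-1/2})$.*
2. *Regimes: for some $G=c_0+c_1F$ with $|c_0|\le C$ and $c\le|c_1|\le C$,*

$$|m(x)-\bar\alpha(x)-\bar\beta(x)G(\theta^\top x)|\le\tilde O(T^{-1/2})(1+|x|).\tag{5}$$

## 3. THE MULTISCALE ESTIMATOR

Fix a compactly supported, continuously differentiable orthonormal wavelet $\psi$ (Daubechies, 1992). We take $R$ so large that $[-R,R]$ contains its support, and $\kappa$ so small that

$$F_0=\tfrac12+\psi/(4\|\psi\|_\infty)$$

satisfies (A3) with $2\kappa$. Let $\psi_{jk}(u)=2^{j/2}\psi(2^ju-k)$ and $f_{jk}=\int F\psi_{jk}$. We use only the indices with $1\le2^j\le T$ and $|k|\le R2^j$. For $N\ge1$, define

$$E_j=N\sum_kf_{jk}^2,\qquad S_j=\frac{E_j^2}{2^j+E_j}+\sum_kNf_{jk}^2\,\mathbf 1\{Nf_{jk}^2\ge1\},\tag{6}$$

and

$$r_T(F,N)=\min\Big\{N^{-1/2},\ \min_{j:\,S_j\ge1}2^{-j}S_j^{-1/2}\Big\}.\tag{7}$$

The second term of $S_j$ comes from coefficients that can be estimated one at a time from $N$ observations. The first also accounts for coefficients that can only be detected collectively. A level with $S_j\ge1$ locates the direction to within $2^{-j}S_j^{-1/2}$.

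Write $x=u\bar\theta+w$ with $w\perp\bar\theta$. For $g\perp\bar\theta$, put

$$z_g=u+g^\top w,\qquad n_g=(1+|g|^2)^{1/2},\qquad\vartheta(g)=(\bar\theta+g)/n_g.$$

Let $\mathcal G$ consist of the points with $|g|\le\lambda_1$ in a lattice of mesh $T^{-3}$.

Choose a unit ball $W\subset\bar\theta^\perp$, within distance $C$ of the origin, such that $\bar\beta\ge1$ on $[-4R,4R]\times W$. This is possible by (A2). Take three cutoff functions with values in $[0,1]$, all of Gevrey class 2 (see the Appendix):

- $\chi_0(u)$ equals 1 on $[-3R,3R]$ and vanishes outside $[-4R,4R]$;
- $\chi_1(w)$ equals 1 on the concentric ball $W'$ of radius $1/2$ and vanishes outside $W$;
- $\chi_2(u)$ equals 1 on $[-5R,5R]$ and vanishes outside $[-6R,6R]$.

**Step 1: transformed data.** Let $Z_0\in\mathbb R$ and $Z_1\in\theta^\perp$ be independent, with fixed smooth radial densities on the unit balls. Let $\phi_{\theta,v}$ be the density of $T^{-2}(Z_0v+Z_1)$. Compute $\bar v$ from $\bar\theta$ by (2), on a circle where $|\bar\theta(z)|\ge2c_q$, and put $\bar\phi=\phi_{\bar\theta,\bar v}$.

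In the last two subsamples, add independent noise with density $\bar\phi$ to each $X$, obtaining $\tilde X=u\bar\theta+w$. Define

$$\tilde y=\chi_0(u)\chi_1(w)\frac{y-\bar\alpha(\tilde X)}{\bar\beta(\tilde X)},\qquad p=\chi_1\{\chi_2\cdot(\bar\pi*\bar\phi)+1-\chi_2\}.$$

The known weight $p$ is at most $C$, and is at least $c$ on $\mathbb R\times W'$. Hence $p_g(z)=\int p(z-g^\top w,w)\,dw$ lies between $c$ and $C$.

**Step 2: pilot functions.** For each $g\in\mathcal G$, each level $j$ and each sign, put

$$\psi^g_{jk}(z)=\psi_{jk}(\pm z/n_g),\qquad\hat h_k=\mathbb E_2\{\tilde y\,\psi^g_{jk}(z_g)/p_g(z_g)\}.$$

The pilots at $(g,j)$ are the nonzero functions among

$$\sum_k\hat h_k\psi^g_{jk}\qquad\text{and}\qquad\sum_k\hat h_k\mathbf 1\{|\hat h_k|\ge2\lambda_2\}\psi^g_{jk}.\tag{8}$$

The next lemma turns a pilot into an instrument that responds to one direction and ignores every function of another.

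**Lemma 3.1.** *Let $g_0\ne g_1$ be in $\mathcal G$, and put $h=|g_1-g_0|$ and $g_s=g_0+s(g_1-g_0)$. Let $f$ be a pilot at level $j$, and $B=\|f\|_2\max(1,2^{-j}/h)$. There is a function*

$$A=H_0(z_{g_0})+H_1(z_{g_1})+\frac{(g_1-g_0)^\top w}{h}\int_0^1H_2(z_{g_s})\,ds,\qquad\sum_{i=0}^2\|H_i\|_2\le CB,\tag{9}$$

*such that, for every $H\in L_2(\mathbb R)$,*

$$\int A\,H(z_{g_0})\,p\,dx=0,\qquad\int A\,H(z_{g_1})\,p\,dx=\int fH.\tag{10}$$

**Step 3: tests.** For every pair $g_0\ne g_1$ and every pilot at $g_1$, average $A(\tilde X)\tilde y$ over the third subsample, after clipping it to $[-B\sqrt T,B\sqrt T]$. Reject $g_0$ if any of these averages exceeds its value of $\lambda_2B$ in modulus.

Let $\mathcal C$ be the set of points not rejected. Take any $\hat g\in\mathcal C$ and define

$$\hat\theta=\vartheta(\hat g),\qquad\hat r=\operatorname{diam}\mathcal C+T^{-2},\qquad\hat K=\{i:|\hat\theta_i|>\hat r\}.$$

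Equivalently, $\hat K$ is the support of the adaptive lasso (Zou, 2006) applied to the estimated direction, which minimizes $|\vartheta-\hat\theta|^2+2\hat r^2\sum_i|\vartheta_i|/|\hat\theta_i|$. Let $K=\{i:\theta_i\ne0\}$.

**Theorem 3.2.** *There is a constant $C_*$ such that, with $N=T/(\log T)^{C_*}$, the following hold with overwhelming probability under (A1)–(A3).*

1. *Adaptive estimation with a valid radius:*
$$d(\hat\theta,\theta)\le\hat r\le r_T(F,N).$$
2. *Variable selection:*
$$\{i:|\theta_i|>2r_T(F,N)\}\subseteq\hat K\subseteq K.$$

The procedure uses no knowledge of $F$ beyond $\kappa$ and $R$. Since the result is uniform, $F$ and $\theta$ may change with $T$.

## 4. THE MINIMAX LOWER BOUND

The rate (7) depends on the sizes of the coefficients at each level, and not on their signs or positions. Accordingly, let $\mathcal N_T(F)$ be the set of $\tilde F\in\mathcal T$ with the following property: at each level used in (7) and for every $i$, the $i$-th largest $|\tilde f_{jk}|$ is at least $(\log T)^{-2}$ times the $i$-th largest $|f_{jk}|$.

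This class contains $F$. Its members satisfy $r_T(\tilde F,N\log^4T)\le r_T(F,N)$. Theorem 3.2 therefore gives the error bound $r_T(F,T/(\log T)^{C_*+4})$ uniformly on $\mathcal N_T(F)$.

**Theorem 4.1.** *There is a constant $C^*$ with the following property. Let $F\in\mathcal T$, let $(\alpha,\beta,\sigma)$ be known and satisfy (A1), and let $\theta_+\ne\theta_-$ be unit vectors satisfying (A2) with*

$$|\theta_+-\theta_-|\le r_T\big(F,\,T(\log T)^{C^*}\big).$$

*Then every event $\mathcal B$ determined by the sample satisfies*

$$\sup_{\tilde F\in\mathcal N_T(F)}P_{\theta_-,\tilde F}(\mathcal B)+\sup_{\tilde F\in\mathcal N_T(F)}P_{\theta_+,\tilde F}(\mathcal B^c)\ge1-o(1),$$

*uniformly in all these choices.*

Thus (7) is the minimax rate on every class $\mathcal N_T(F)$, up to logarithmic factors in the sample size, and one estimator attains it on all of them. Taking $\theta_\pm$ with different supports shows that it is also the size at which a threshold lag becomes selectable.

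## 5. COMPUTATIONAL ISSUES

The procedure establishes what is statistically possible, and we make no claim about its running time. Criterion (4) involves a search over an infinite-dimensional class, and the instruments in Lemma 3.1 solve linear equations in function space. We have not optimized the powers of $\log T$, derived a limiting distribution or run simulations. Levels finer than $1/T$ are not used by the estimator and are left unrestricted in $\mathcal N_T(F)$.

## 6. EXAMPLES

All rates in this section are stated up to logarithmic factors.

**Example 6.1** (From STAR to TAR)**.** Let $F(u)=\Phi(\gamma(u-u_0))$, with $1\le\gamma\le\infty$ and $|u_0|\le R-1$. Then $\sum_kf_{jk}^2\le C\min(\gamma4^{-j},2^{-j})$. After rescaling by $2^j\le\gamma$ and an integer translation, these functions form a compact family of nonconstant functions. Hence, for large $j$, some coefficient within a bounded number of levels of $j$ has size at least $c2^{-j/2}$. Formula (7) gives

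$$\{T\min(\gamma,T)\}^{-1/2}.$$

Both the STAR rate and the TAR rate are therefore attained without using the form of $F$.

**Example 6.2** (Uniformly rough transitions)**.** Let $|f_{jk}|\asymp2^{-j(s+1/2)}$ with $0<s\le1$. Then $S_j\asymp\min(N2^{-2js},N^22^{-j(1+4s)})$, and (7) gives

$$T^{-3/(2+4s)}\quad\text{for }s\ge\tfrac14,\qquad\quad T^{-3/2+2s}\quad\text{for }s<\tfrac14.$$

For $s<1/4$, this continuous transition gives a faster rate than a jump. The gain comes from levels at which no individual coefficient can be estimated.

**Example 6.3** (A weak ripple)**.** Let $F(u)=F_0(u)+T^{-s}\sum_k\pm\psi(2^ju-k)$, with $T/2<2^j\le T$ and $0<s<1/2$. The rate is $T^{-3/2+2s}$ for $s<1/4$, and $T^{-1/2}$ for $s>1/4$. It jumps from $T^{-1}$ to $T^{-1/2}$ at $s=1/4$.

If the signs were known, the ripple itself could serve as a pilot. The proof of Theorem 3.2 would then apply with $E_j$ in place of $S_j$, giving $T^{-3/2+s}$. Ignorance of the transition function can thus cost a power of $T$.

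## APPENDIX A. PROOFS

*Proof of Lemma 1.1.* By (A1), $|m(x)|\le C+(1-\kappa)|x|_\infty$. Induction over $q$ steps gives

$$|X_{t+q}|_\infty\le(1-\kappa)|X_t|_\infty+C+\sum_{i=0}^{q-1}|\varepsilon_{t+i}|.\tag{11}$$

The $q$-step transition density is a product of $q$ normal densities. It is uniformly bounded above, and uniformly bounded below when both arguments lie in a given bounded set.

We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose a kernel $Q$ satisfies $QV\le\rho V+D$ with $\rho<1$, and a Doeblin minorization on $\{V\le D'\}$ for some $D'>2D/(1-\rho)$. Then it has a unique invariant law $\pi$, and $\|Q^k(x,\cdot)-\pi\|_{TV}\le C(1+V(x))e^{-ck}$, with constants depending only on those in the two conditions.

Apply this to $Q=P^q$ and $V=|x|_\infty$. Iteration of (11) gives the tail bound. Integrating the $q$-step density against $\pi$ gives the bounds on $\pi$. □

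*Proof of Theorem 2.1.* The numbers $v_k$ are real, and $|v_k|\le C2^{-k}$. Put $V_k=(v_{k+1},\ldots,v_{k+q})^\top$. By (2),

$$\theta^\top V_k=\frac1{2\pi i}\oint z^{k-1}dz=\mathbf 1\{k=0\},\qquad k\ge0.$$

Shift the whole past by setting $y^s_{-k}=y_{-k}+sv_k$ for $k\ge1$. Then $X_{-k}^s=X_{-k}+sV_k$. The shift moves the present threshold variable by $s$ and leaves every earlier one unchanged. Therefore, for $k\ge1$,

$$y^s_{-k}=m(X^s_{-k})+s\zeta_k+\varepsilon_{-k},\qquad\zeta_k=v_k-\{a+bF(\theta^\top X^s_{-k})\}^\top V_k.$$

Here $\zeta_k$ is predictable, does not depend on $s$, and satisfies $|\zeta_k|\le C2^{-k}$.

From time $-n$ onward, the shifted path is the original chain with added drift $s\zeta_k$, started from $\pi(\cdot-sV_n)$. As $n\to\infty$, this initial law tends to $\pi$ in total variation, because translation is continuous in $L_1$. The Gaussian likelihood ratios for the added drift have second moments at most $e^{Cs^2}$. Passing to the limit gives, for bounded measurable $A$, the Cameron–Martin type formula

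$$EA(X_0+sv)=E\{A(X_0)\mathcal E(s)\},\qquad\mathcal E(s)=\exp\Big(\frac s{\sigma^2}\sum_k\zeta_k\varepsilon_{-k}-\frac{s^2}{2\sigma^2}\sum_k\zeta_k^2\Big).$$

Since $E|\mathcal E(s)-1|\le(e^{Cs^2}-1)^{1/2}$, the second bound in (3) follows.

For $A(x)=e^{i\xi^\top x}$, both sides of the formula are entire in $s$. At $s=-i\tau$ with $\tau$ real, we have $|\mathcal E(s)|\le e^{C\tau^2}$. Hence $e^{\tau\xi^\top v}|\mathscr F\pi(\xi)|\le e^{C\tau^2}$. Optimizing over $\tau$ gives the first bound. □

**Remark A.1.** Call a function $A$ *regular* if it vanishes for $|x|\ge C$ and $\|\partial^{\mathbf k}A\|_\infty\le C^{1+|\mathbf k|}(\mathbf k!)^2$ for all multi-indices $\mathbf k$. This is Gevrey class 2. We use the following standard facts (Rodino, 1993, Chapter 1).

- Regular cutoffs and mollifiers exist.
- The derivative bounds are preserved by products, and by reciprocals of functions bounded away from zero.
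- A function with bounded support is regular if and only if $|\mathscr FA(\xi)|\le Ce^{-c|\xi|^{1/2}}$.

Convolving the last bound with (3) gives, for regular $A$,

$$|\mathscr F(A\pi)(\xi)|\le Ce^{-c|\xi^\top v|^{1/2}}.\tag{12}$$

Also, by Lemma 1.1, the joint law of the retained pairs is within $CTe^{-c\log^2T}$ of a product law in total variation. We may therefore treat those pairs as independent.

*Proof of Theorem 2.3.* The summands in (4) are sub-Gaussian. With overwhelming probability all observations are at most $\log T$ in modulus, and the empirical transforms are then $\tilde O(1)$-Lipschitz. A union bound over a polynomial grid shows that the true parameter satisfies (4) with $\lambda_0/2$. Thus a fit exists, and

$$|\mathscr F(\pi-\bar\pi)(\xi)|+|\mathscr F(m\pi-\bar m\bar\pi)(\xi)|\le2\lambda_0,\qquad|\xi|\le T^3.\tag{13}$$

The rest of the proof is deterministic.

Step 1. We show that (13) forces $d(\bar\theta,\theta)\to0$ uniformly.

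Take any sequence of pairs of parameters satisfying (13), with $T\to\infty$. The set $\mathcal T$ is weak-* compact and contains no constant. Along a subsequence, the finite-dimensional parameters converge, and $F,\bar F,\pi,\bar\pi$ converge weak-*. By (13) and Lemma 1.1, the last two have the same positive limit.

For regular $A$, consider the image of $A\beta\pi\,dx$ under $x\mapsto\theta^\top x$. Its Fourier transform converges pointwise and is dominated by $Ce^{-c|\omega|^{1/2}}$, by (12). Its density therefore converges uniformly, with bounded support. So we can pass to the limit in the product $\int A\beta F(\theta^\top x)\pi$, and likewise for the fitted model. By (13), the limiting parameters satisfy $m=\bar m$ almost everywhere.

Suppose that $\bar\theta\ne\pm\theta$ in the limit. Choose $e\perp\bar\theta$ with $\theta^\top e=1$. In the sense of distributions,

$$0=\partial_e^2\bar m=\partial_e^2m=2(b^\top e)F'(\theta^\top x)+\beta(x)F''(\theta^\top x).$$

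Differentiating along $b-(b^\top\theta)\theta$ and using (A2) gives $F''=0$. A bounded affine function is constant, which contradicts (A3).

We may now assume that $\delta=\theta-\bar\theta\to0$, and compute $v$ on the circle used for $\bar v$. By (2), $|v-\bar v|\le C|\delta|$.

Step 2. We linearize the model.

For regular $A$, (12) and (13) give

$$|\mathscr F\{A\beta(\pi-\bar\pi)\}(\omega\theta)|\le C\min(\lambda_0,e^{-c|\omega|^{1/2}}),\qquad\omega\in\mathbb R.$$

Only the restriction of $F$ to a bounded interval matters here. Plancherel's identity therefore gives $\int Am(\pi-\bar\pi)=\tilde O(T^{-1/2})$. Together with (13), this yields

$$\int A(m-\bar m)\bar\pi=\tilde O(T^{-1/2}).\tag{14}$$

The same Fourier representation, with (12) for $\bar\pi$, shows that

$$s\mapsto\int A\beta F((\bar\theta+s\delta)^\top x)\bar\pi\,dx$$

has second derivative $O(|\delta|^2)$ on $[0,1]$. Indeed, each derivative inserts a factor $i\omega\delta^\top x$, and (12) absorbs the powers of $\omega$.

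Write $x=u\bar\theta+w$. Let $\mathbf P(w)$ list the monomials of degree at most two in orthonormal coordinates of $w$, and let $\chi(w)$ be a regular cutoff. On bounded intervals, the matrix

$$M(u)=\int\mathbf P\mathbf P^\top\chi\,\bar\pi\,dw$$

is uniformly positive definite by Lemma 1.1, and obeys the Gevrey bounds by (12). For any regular vector function $\boldsymbol\eta(u)$, the function $A=\chi\mathbf P^\top M^{-1}\boldsymbol\eta$ is therefore regular. It satisfies $\int A\mathbf P\bar\pi\,dw=\boldsymbol\eta(u)$.

Insert such functions in (14) and expand to first order in $\delta$. We obtain

$$\alpha-\bar\alpha+\beta F(u)-\bar\beta\bar F(u)+\beta(x)(\delta^\top x)F'(u)\approx0.\tag{15}$$

The left side is a quadratic polynomial in $w$ whose coefficients are distributions in $u$. The notation means that each coefficient, applied to any fixed regular test function, is $\tilde O(T^{-1/2})+O(|\delta|^2)$.

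Step 3. We solve (15).

For $F\in\mathcal T$, the functions $1,u,F,uF$ are linearly independent, because a bounded ratio of affine functions on $\mathbb R$ is constant. By compactness, there are finitely many regular test functions $\eta_i$ such that, for all $F\in\mathcal T$ and $s\in\mathbb R^4$,

$$\max_i|\langle F',\eta_i\rangle|\ge c,\qquad\max_i|\langle s_0+s_1u+(s_2+s_3u)F,\eta_i\rangle|\ge c|s|.\tag{16}$$

The quadratic part of (15) is $(b^\top w)(\delta^\top w)F'(u)$. The projections of $b$ and $\delta$ on $\bar\theta^\perp$ have lengths at least $\kappa/2$ and $|\delta|/2$. The first bound in (16) gives $|\delta|\le\tilde O(T^{-1/2})+C|\delta|^2$, which proves part 1.

The last term of (15) can now be dropped. Its part linear in $w$, taken along the projection of $\bar b$, gives $\bar F\approx c_0+c_1F$ with bounded $c_0,c_1$. Substitution gives

$$(\alpha-\bar\alpha-c_0\bar\beta)+(\beta-c_1\bar\beta)F(u)\approx0.$$

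By the second bound in (16), both affine functions in parentheses have coefficients $\tilde O(T^{-1/2})$. This proves (5). Finally, $|c_1|\ge c$ because $|b|\ge\kappa$. □

*Proof of Lemma 3.1.* Consider $D=U_1(z_{g_1})-U_0(z_{g_0})$ with $U_0,U_1\in L_2$, and write $\|D\|_p^2=\int D^2p$. Let $\varphi$ be the characteristic function of $(g_1-g_0)^\top w$ for $w$ uniform on $W'$. Apply Plancherel's identity in $z_{g_0}$ and minimize over $U_0$. This gives

$$\|D\|_p^2\ge c\int|\mathscr FU_1|^2(1-|\varphi|^2)\,d\omega\ge c\int|\mathscr FU_1|^2\min(1,h^2\omega^2)\,d\omega.$$

Split $U_1=U^{lo}+U^{hi}$ at frequency $1/h$. Then

$$h\|(U^{lo})'\|_2+\|U^{hi}\|_2\le C\|D\|_p.$$

The function $D$ has the form in (9), with $H_1=U^{hi}$, $H_2=h(U^{lo})'$ and $H_0=U^{lo}-U_0$. The triangle inequality bounds $\|H_0\|_2$, so $\sum_i\|H_i\|_2\le C\|D\|_p$.

Since $\psi$ has compact support and mean zero, $f$ has a compactly supported primitive of norm at most $C2^{-j}\|f\|_2$. Integrating by parts in the low-frequency term gives

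$$\Big|\int fU_1\Big|\le C\|f\|_2\big(2^{-j}\|(U^{lo})'\|_2+\|U^{hi}\|_2\big)\le CB\|D\|_p.$$

Thus $D\mapsto\int fU_1$ is a well-defined linear functional of norm at most $CB$. Let $A$ be its Riesz representer in the $L_2(p)$-closure of the functions $D$. Then (10) holds. Approximating $A$ by functions $D$ and taking a weak limit of their triples $(H_0,H_1,H_2)$ gives (9). □

*Proof of Theorem 3.2.* Condition on the first subsample, on the event (13). Use the orientation given by Theorem 2.3 and the corresponding sign in (8). There is $g^*\in\mathcal G$ with $|\vartheta(g^*)-\theta|\le CT^{-3}$. Define

$$G_T(z)=EG(z-T^{-2}Z_0),\qquad H(z)=\chi_0(z)G_T(z/n_{g^*}).$$

Then $G_T$ is $CT^2$-Lipschitz, and $\|H\|_2\le C$.

Step 1. We show that every $A$ of the form (9) satisfies

$$E\{A(\tilde X)\tilde y\}=\int A\,H(z_{g^*})\,p\,dx+\tilde O(BT^{-1/2}),\qquad E\{A(\tilde X)^2\tilde y^2\}\le CB^2.\tag{17}$$

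The second bound holds because $\|A\|_{L_2(\mathbb R\times W)}\le CB$, the density of $\tilde X$ is bounded, and $\tilde y$ has a bounded conditional second moment.

For the first, put $\phi=\phi_{\theta,v}$. After rescaling by $T^2$, this density has bounded support and is Lipschitz in $(\theta,v)$. Hence $\|\phi-\bar\phi\|_1=\tilde O(T^{-1/2})$. Since $\theta^\top Z_1=0$,

$$\big(\{G(\theta^\top\cdot)\pi\}*\phi\big)(x)=E\big\{G(\theta^\top x-T^{-2}Z_0)\,\pi(x-T^{-2}Z_0v-T^{-2}Z_1)\big\}.$$

By (3) and the bound on $\pi$, deleting $T^{-2}Z_0v$ from the argument of $\pi$ changes this function by $O(1/T)$ in $L_2$. The expectation then factors, so it equals $G_T(\theta^\top x)(\pi*\phi)(x)+O(1/T)$ in $L_2$. Combining these facts with (5), we get

$$(m\pi)*\bar\phi=\{\bar\alpha+\bar\beta G_T(\theta^\top x)\}(\pi*\bar\phi)+\tilde O(T^{-1/2})$$

in $L_2$ on bounded sets. On $\mathbb R\times W$, the functions $\chi_0(u)G_T(\theta^\top x)$ and $H(z_{g^*})$ differ uniformly by $\tilde O(T^{-1/2})$, and both vanish unless $\chi_2=1$. Therefore

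$$E\{A(\tilde X)\tilde y\}=\int A\,H(z_{g^*})\chi_1\chi_2\cdot(\pi*\bar\phi)\,dx+\tilde O(BT^{-1/2}).$$

It remains to replace $\pi$ by $\bar\pi$. Let $\nu=(\pi-\bar\pi)*\bar\phi$. For $|\xi|>T^3$ we have $|\mathscr F\bar\phi(\xi)|\le C/T$. With (13) and (3), this gives, for regular $\chi$ and all $\xi$,

$$|\mathscr F(\chi\nu)(\xi)|\le C\min\big\{\lambda_0,\ e^{-c|\xi^\top v|^{1/2}}+e^{-c|\xi^\top\bar v|^{1/2}}\big\}.$$

If $|g|\le\lambda_1$, both $(\bar\theta+g)^\top v$ and $(\bar\theta+g)^\top\bar v$ are $1+o(1)$. For two such vectors $g,g'$, the kernel

$$(\omega,\omega')\mapsto\big|\mathscr F(\chi\nu)\big(\omega(\bar\theta+g)+\omega'(\bar\theta+g')\big)\big|$$

thus has integral $\tilde O(T^{-1/2})$ in either variable, uniformly in the other. Fourier inversion and Schur's test give

$$\Big|\int U(z_g)U'(z_{g'})\chi\nu\,dx\Big|\le\tilde O(T^{-1/2})\|U\|_2\|U'\|_2$$

for any two functions $U,U'\in L_2$. Apply this to the three terms of (9), with $\chi=\chi_1\chi_2$ for the first two and $\chi=\chi_1\chi_2(g_1-g_0)^\top w/h$ for the third. This proves (17).

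Step 2. We analyze the tests.

By (17), clipping changes the mean by at most $CB/\sqrt T$. Condition also on the second subsample. There are polynomially many tests, so Bernstein's inequality applies to all of them at once. With overwhelming probability, every test average is within $\lambda_2B$ of $\int AH(z_{g^*})p$.

By (10), $g^*$ is not rejected. Moreover, $g_0$ is rejected whenever a pilot $f$ at $(g^*,j)$ satisfies

$$\frac{|\int fH|}{\|f\|_2}>2\lambda_2\max\Big(1,\frac{2^{-j}}{|g_0-g^*|}\Big).\tag{18}$$

Step 3. We show that good pilots exist.

Choose $C_*$ so that $\lambda_1+\lambda_2=o(N^{-1/2})$. Fix a level with $S_j\ge1$. Since $S_j\le2E_j$, we have $E_j\ge1/2$.

Let $h_k=\int H\psi_{jk}^{g^*}$ and $\mathbf h=(h_k)$. Smoothing $F$ at scale $T^{-2}$ changes each coefficient by at most $CT^{-2}2^{j/2}$. Hence $\mathbf h$ is within $C/T$ of $n_{g^*}c_1(f_{jk})_k$ in Euclidean norm. In particular, $|\mathbf h|^2\asymp E_j/N$.

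For fixed $f$ in the span of the $\psi^{g^*}_{jk}$, apply (17) to $A=(f/p_{g^*})(z_{g^*})$. Its main term is $\int fH$. Here $\|A\|_\infty\le C\sqrt T\|f\|_2$, and $\tilde y$ is conditionally sub-Gaussian. Bernstein's inequality gives, with overwhelming probability,

$$\max_k|\hat h_k-h_k|\le\lambda_2,\qquad\Big|\sum_k(\hat h_k-h_k)h_k\Big|\le\lambda_2|\mathbf h|.$$

For the first pilot in (8), it follows that $\int fH\ge|\mathbf h|^2/2$ and $\|f\|_2^2\le C(|\mathbf h|^2+2^j/N)$. Therefore

$$\frac{(\int fH)^2}{\|f\|_2^2}\ge\frac cN\,\frac{E_j^2}{2^j+E_j}.$$

For the second pilot, every retained index satisfies $\hat h_kh_k\ge\hat h_k^2/2$. Every index with $Nf_{jk}^2\ge1$ is retained and has $|\hat h_k|\ge c|f_{jk}|$. If such an index exists, then

$$\frac{(\int fH)^2}{\|f\|_2^2}\ge c\sum_kf_{jk}^2\mathbf 1\{Nf_{jk}^2\ge1\}.$$

One of the two pilots thus has $|\int fH|/\|f\|_2\ge c(S_j/N)^{1/2}$.

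Step 4. We conclude.

Since $\lambda_2=o(N^{-1/2})$ and $S_j\ge1$, condition (18) holds for every $g_0$ with $|g_0-g^*|\ge2^{-j}S_j^{-1/2}/4$. Also, $\operatorname{diam}\mathcal G\le2\lambda_1=o(N^{-1/2})$. Hence $\operatorname{diam}\mathcal C\le r_T(F,N)/2$.

Because $S_j\le CN$ and $2^j\le T$, we have $r_T(F,N)\ge cT^{-3/2}$. This gives $\hat r\le r_T(F,N)$. Finally, $g^*\in\mathcal C$ and $\vartheta(\cdot)$ is 1-Lipschitz, so $d(\hat\theta,\theta)\le\hat r$. Part 2 follows from part 1, coordinate by coordinate. □

*Proof of Theorem 4.1.* Put $N=T(\log T)^{C^*}$, $h=|\theta_+-\theta_-|$, $\rho_j=\min(1,2^jh)$ and $L=\log^2T$. The hypothesis and (7) give

$$Nh^2\le1,\qquad\rho_j^2S_j\le1\quad\text{at every level}.\tag{19}$$

Step 1. We construct a prior on $\tilde F=1/2+\sum c_{jk}\psi_{jk}$.

At level zero, set $c_{00}=1/(4\|\psi\|_\infty)$ and $c_{0k}=f_{0k}/L$ for $k\ne0$. At a level $j\ge1$, call $k$ *large* if $Nf_{jk}^2\ge1$. If at least half of the indices are large, set $c_{jk}=f_{jk}/L$ for all $k$.

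Otherwise, do so only for the large indices. Let $t_1\ge\cdots\ge t_M$ be the remaining values of $|f_{jk}|$, and note that $M\ge2^j$. Let the remaining $c_{jk}$ be independent copies of

$$\pm\,t_{\lceil UM/L\rceil}/L,$$

where $U$ is uniform on $(0,1)$ and the sign is fair and independent. These coefficients satisfy

$$Nc_{jk}^2\le1,\qquad Ec_{jk}^2\le M^{-1}\sum_it_i^2.\tag{20}$$

Since $|f_{jk}|\le C2^{-j/2}$, we always have $\|\tilde F-F_0\|_\infty\le C/\log T$. Thus $\tilde F\in\mathcal T$.

The number of draws with $\lceil UM/L\rceil\le i$ is binomial with parameters $M$ and $\min(1,iL/M)$. For $i\le M$, it is smaller than $i$ with probability at most $e^{-iL/8}$. Summing over $i$ and the levels shows that $\tilde F\in\mathcal N_T(F)$ with probability $1-o(1)$. It suffices to prove that the two mixture laws of the sample are $o(1)$ apart in total variation.

Step 2. We remove the parameter from the initial law.

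Let $\pi_0$ be the stationary law for $(\theta_+,F_0)$, and let $\pi$ be that for $(\theta_\pm,\tilde F)$. The two regression functions differ by at most $C/\log T$ in $L_2(\pi)$. Run both chains for $k$ steps from $\pi$. Pinsker's inequality and Lemma 1.1 give

$$\|\pi-\pi_0\|_{TV}\le C\sqrt k/\log T+Ce^{-ck}.$$

This is $o(1)$ for $k=\lceil\log T\rceil$. We may therefore start every chain from $\pi_0$.

Step 3. We dominate the autoregression by a Gaussian sequence experiment.

With $\mu=(c_{jk},\pm\rho_jc_{jk})_{j,k}$ and $m_0=\alpha+\beta/2$, the two models can be written as

$$y_t=m_0(X_t)+\mathbf a(X_t)^\top\mu+\varepsilon_t.$$

The two entries of $\mathbf a(x)$ with index $(j,k)$ are

$$\frac{\beta(x)}2\big\{\psi_{jk}(\theta_+^\top x)+\psi_{jk}(\theta_-^\top x)\big\},\qquad\frac{\beta(x)}{2\rho_j}\big\{\psi_{jk}(\theta_+^\top x)-\psi_{jk}(\theta_-^\top x)\big\}.$$

For $|x|\le\log T$, both are $\tilde O(2^{j/2})$. They vanish unless one of $\theta_\pm^\top x$ lies in the support of $\psi_{jk}$.

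Because the $q$-step density is bounded, such a visit by $X_t$ has conditional probability $\tilde O(2^{-j})$ given the path up to $X_{t-q}$. Apply Chernoff's bound along each residue class modulo $q$. Since $2^j\le T$, all visit counts are $\tilde O(T2^{-j})$ with overwhelming probability.

Each $\mathbf a(x)$ has at most $C\log T$ nonzero entries. Hence $\mathbf a\mathbf a^\top$ is dominated by $C\log T$ times its diagonal. Consequently, with overwhelming probability,

$$\sigma^{-2}\sum_{t\le T}\mathbf a(X_t)\mathbf a(X_t)^\top\preceq N_0I,\tag{21}$$

where $N_0=\tilde O(T)$ does not depend on $C^*$.

Stop the experiment just before observing the first $y_t$ for which the partial sum violates (21). This changes the experiment with probability $o(1)$. Let $\tau$ be the number of responses observed, and put

$$\Gamma=N_0I-\sigma^{-2}\sum_{t\le\tau}\mathbf a(X_t)\mathbf a(X_t)^\top.$$

Supply one more observation $\zeta$, distributed as $N(\Gamma\mu,\Gamma)$ given the path. This tops up the information to a fixed level; a scalar domination of this kind is used by Smith and Thakurta (2022) in differential privacy. The likelihood ratio of the enlarged experiment with respect to $\mu=0$ is

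$$\exp\big(\mu^\top Y-N_0|\mu|^2/2\big),\qquad Y=\zeta+\sigma^{-2}\sum_{t\le\tau}\mathbf a(X_t)\{y_t-m_0(X_t)\}.$$

It has mean one under $\mu=0$, for every $\mu$. Hence $Y$ is sufficient and has law $N(N_0\mu,N_0I)$.

We are reduced to testing the common sign in the independent pairs

$$\big(\xi_{jk}+Z_{jk},\ \pm\rho_j\xi_{jk}+Z'_{jk}\big),\qquad\xi_{jk}=\sqrt{N_0}\,c_{jk},\tag{22}$$

where $Z_{jk}$ and $Z'_{jk}$ are independent standard normal variables.

Step 4. We bound the Kullback–Leibler divergence in (22).

Choose $C^*$ so that $\eta=N_0/N=o(1/\log T)$. A nonrandom coefficient contributes $2\rho_j^2\xi_{jk}^2$. By (19), level zero contributes at most $C\eta$.

At a level $j\ge1$, the nonrandom coefficients contribute at most $4\eta\rho_j^2S_j\le4\eta$. Here we use that, when at least half of the indices are large, they carry at least half of $E_j$.

A random coefficient $\xi$ is symmetric, and $|\xi|\le1$ by (20). Let $\Lambda_\pm$ be the likelihood ratios of the two mixed laws of its pair with respect to pure noise. By symmetry, each is an average of hyperbolic cosines multiplied by $e^{-\xi^2(1+\rho_j^2)/2}$. Thus $\Lambda_\pm\ge e^{-1}$. With $\xi'$ an independent copy of $\xi$, and $E_0$ denoting expectation under pure noise, the divergence is at most

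$$E_0\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_-}\le4e\,E\{\sinh(\xi\xi')\sinh(\rho_j^2\xi\xi')\}\le C\rho_j^2(E\xi^2)^2.$$

Put $E'=N\sum_it_i^2$, so that $E'\le\min(M,E_j)$. By (20) and (19), the $M$ random coefficients at this level contribute at most

$$C\eta^2\rho_j^2\frac{E'^2}M\le C\eta^2\rho_j^2\frac{E'^2}{2^j+E'}\le C\eta^2\rho_j^2S_j\le C\eta^2.$$

Summing over the levels gives a total divergence of $O(\eta\log T)=o(1)$. Pinsker's inequality completes the proof. □

## REFERENCES

[1] An, H. Z. and Huang, F. C. (1996). The geometrical ergodicity of nonlinear autoregressive models. *Statist. Sinica* **6** 943–956.

[2] Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* **25** 3276–3310.

[3] Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Stat.* **46** 517–544.

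[4] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

[5] Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Ann. Statist.* **21** 520–533.

[6] Chan, K. S. and Tong, H. (1986). On estimating thresholds in autoregressive models. *J. Time Ser. Anal.* **7** 179–190.

[7] Čížek, P. and Koo, C. H. (2022). Semiparametric transition models. *Econometric Rev.* **41** 400–415.

[8] Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[9] Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

[10] Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI* 109–117. Birkhäuser, Basel.

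[11] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[12] Jiang, Q. and Xia, Y. (2011). Threshold variable selection via a $L_1$ penalty approach. *Stat. Interface* **4** 137–148.

[13] Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B. and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

[14] Rodino, L. (1993). *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, Singapore.

[15] Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. *J. Econometrics* **141** 704–735.

[16] Smith, A. and Thakurta, A. (2022). Fully adaptive composition for Gaussian differential privacy. arXiv preprint.

[17] Tong, H. and Lim, K. S. (1980). Threshold autoregression, limit cycles and cyclical data. *J. Roy. Statist. Soc. Ser. B* **42** 245–292.

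[18] Valiant, G. and Valiant, P. (2016). Instance optimal learning of discrete distributions. In *Proc. 48th ACM Symposium on Theory of Computing* 142–155.

[19] Weiss, A. J. and Weinstein, E. (1983). Fundamental limitations in passive time delay estimation, Part I: Narrow-band systems. *IEEE Trans. Acoust. Speech Signal Process.* **31** 472–486.

[20] Xia, Y., Li, W. K. and Tong, H. (2007). Threshold variable selection using nonparametric methods. *Statist. Sinica* **17** 265–287.

[21] Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101** 1418–1429.
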